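\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\off}{offdiag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{LP-IV vs.\ SVAR-IV: \\ Precision Without Invertibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
SVAR-IV estimates of impulse responses are much less dispersed than LP-IV estimates, but they are inconsistent when the shock is not invertible. Li, Plagborg-M{\o}ller and Wolf (2024) ask whether an invertibility-robust estimator can recover this precision. We answer the question in a stationary factor model with a fixed number $n$ of noisy series, $q$ common shocks, and nonparametric dynamics. Under rank conditions that hold generically, the answer is yes if and only if $n>q$. In that case a robust estimator attains, up to a logarithm in one term, the best rate that would be possible under invertibility. If $n\le q$, no estimator improves on the rate of truncated LP-IV. The key step is an identification theorem: because responses are one-sided, $q+1$ series determine the structural model up to finitely many parameters, and $q+2$ series generically separate common from idiosyncratic variation. For large $q$ this is fewer series than the Ledermann bound requires.
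\end{abstract}

\section{Introduction}

A researcher with an external instrument for a macroeconomic shock can use it in two ways. SVAR-IV (Stock, 2008; Mertens and Ravn, 2013) uses the instrument on impact only and takes the dynamics from the macro data. LP-IV (Stock and Watson, 2018) and the internal-instrument VAR (Plagborg-M{\o}ller and Wolf, 2021) use it to estimate the dynamics as well. The first approach requires the shock to be invertible, that is, spanned by current and past macro data. The second does not, but the noise in the instrument then enters at every freely estimated horizon.

Li, Plagborg-M{\o}ller and Wolf (2024), henceforth LPW, show that much is at stake in this choice. Their data generating processes (DGPs) are small subsets of series from an estimated dynamic factor model. Idiosyncratic noise makes the shock far from invertible in all of them, and SVAR-IV is badly biased. Yet its dispersion is so much lower that LPW cannot dismiss it. They leave open whether some robust estimator can capture part of that advantage.

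This paper shows that the answer depends on a count. Let $n$ be the number of series and $q$ the number of common shocks. Each series may also contain its own serially correlated noise, so there are $n+q$ shocks in all. The dynamics are restricted only by a smoothness index $s$ and by rank conditions. Let $T$ be the sample size and $\lambda$ the correlation between the instrument and the shock. The effective sample size of the instrument is $F=\lambda^2T$, which is of the order of the first-stage F-statistic. We establish four results.

\begin{enumerate}[1.]
\item If $n\ge q+1$, the autocovariances of the macro data and a \emph{finite} number of short-run responses determine all impulse responses, in a Lipschitz-continuous way. Invertibility plays no role.

\item A single estimator, which knows neither $q$ nor $\lambda$, has squared error summed over all horizons of order at most
\[
F^{-2s/(2s+1)}\ \text{ always},\qquad T^{-2s/(2s+1)}+\frac{\log(eF)}{F}\ \text{ if } n>q.
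\]
In the second case the dynamics are learned at the speed of the macro data. Even under invertibility no estimator, SVAR-IV included, does better than $T^{-2s/(2s+1)}+1/F$.

\item If $n\le q$ and the series are noisy, the slower rate cannot be improved. This remains true if the spectrum of the macro data is known and the DGP is known to lie in a given small neighborhood.

\item If $n\ge q+2$, the idiosyncratic spectra are generically point identified, and the number $q+2$ is sharp. The logarithm then disappears, and the gain holds horizon by horizon. The mean squared error at horizon $h$ is of order at most $1/T+(1+h)^{2-2s}/F$, against $1/F$ for LP-IV.
\end{enumerate}

These are statements about what can be attained. The constants do not depend on $T$ or $\lambda$, but they may be large, and our estimators are not designed for fast computation.

\paragraph{Literature.}
The bias of SVAR-IV under non-invertibility is characterized by Plagborg-M{\o}ller and Wolf (2022) and Miranda-Agrippino and Ricco (2023). Forni, Gambetti and Ricco (2023) remove it by projecting VAR residuals on lags of the instrument, so that a whole lag polynomial is again estimated from the instrument. Montiel Olea, Plagborg-M{\o}ller, Qian and Wolf (2025) stress that a lower asymptotic variance than that of local projections requires extra restrictions. We show that mutual independence of the noise terms is such a restriction exactly when $n>q$. Shrinkage and selection methods (Gonz\'alez-Casas\'us and Schorfheide, 2026; Nemtyrev and Boldea, 2026) instead accept bias in return for precision. Large factor models restore invertibility by letting $n\to\infty$ (Forni, Giannone, Lippi and Reichlin, 2009). Here $n$ is fixed, and the shock cannot in general be recovered even from future data.

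Classical conditions for separating common from idiosyncratic variation apply to one covariance matrix or one frequency at a time. Anderson and Rubin (1956) require $n\ge 2q+1$. Generic results rest on counts like that of Ledermann (1937), which require $n-q$ to be at least of order $\sqrt q$; see Scherrer and Deistler (1998) and Heaton and Solo (2004) for the dynamic case. In rational models of finite order one can also separate the components by their poles (Lippi, Deistler and Anderson, 2022, Section 4.3.2), but we do not restrict the dynamics in that way.

The closest precedents for our first result are Anderson and Deistler (1984) and Green and Anderson (1986). The idea that causality can make the solution set of a dynamic errors-in-variables problem finite-dimensional is theirs. They work from the cross-spectrum between an input block and an output block, which has rank $q$ only if $n\ge2q$. We reach the sharp count $n=q+1$ and prove the stability bound needed for estimation. Without noise, the finite-dimensional ambiguity is the Blaschke ambiguity of Lippi and Reichlin (1994). We also borrow three techniques. Lemma~\ref{lem:toep} is a quantitative form of the Fredholm property of Toeplitz operators (Gohberg and Krein, 1960). The genericity proof is inspired by the lacunary examples of Douglas, Shapiro and Shields (1970). The selection rule and its analysis follow Birg\'e and Massart (2001).

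\paragraph{Outline.}
Section~\ref{sec:ex} explains the count in a simple example. Section~\ref{sec:dgp} defines the DGPs and Section~\ref{sec:est} the estimators. Section~\ref{sec:res} states the results, and Section~\ref{sec:conc} concludes. The theorems are proved in the appendix.

\section{Counting series and shocks}\label{sec:ex}

\subsection{Illustrative example}

\paragraph{Model.}
Consider a nearly static economy,
\[
y_t=\Lambda\varepsilon_t+\delta\sum_{j\ge1}X_j\varepsilon_{t-j}+v_t .
\]
Here $\Lambda$ and $X_j$ are $n\times q$, $\delta$ is small, and the entries of $v_t$ are mutually independent with arbitrary serial correlation. Suppose for now that $\Lambda$ is known. Own autocovariances are contaminated by the noise, but cross-covariances are not. For $i\ne k$ and $j\geq1$,
\[
\E(y_{i,t+j}\,y_{k,t})=\delta\,(X_j\Lambda')_{ik}+O(\delta^2).
\]

\paragraph{Threshold.}
At each lag there are $n(n-1)$ cross-covariances and $nq$ unknown responses. Write $\off$ for the map that sets the diagonal of a matrix to zero.

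\begin{prop}\label{prop:count}
Suppose all maximal minors of $\Lambda$ are nonzero. Then $X\mapsto\off(X\Lambda')$ is injective if and only if $n\ge q+1$.
\end{prop}

\begin{proof}
Injectivity requires $nq\le n(n-1)$. Conversely, if $\off(X\Lambda')=0$, then row $i$ of $X$ is orthogonal to the $n-1\ge q$ rows of $\Lambda$ other than row $i$. These rows span $\mathbb{R}^q$.
\end{proof}

To see the economics, fix an outcome $i$. If $n-1\ge q$, some combination of the \emph{other} series equals, to first order, the shock plus noise that is independent of $y_i$. This combination is a valid instrument for outcome $i$, and its strength has nothing to do with that of the external instrument.

\subsection{Outlook}

Outside the example, the required combination is a two-sided filter that depends on the very responses we want to estimate. The impact matrix is unknown, and the moving average may have roots inside the unit circle. We will see that these complications together leave only finitely many parameters for the external instrument to determine.

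\section{Data generating processes}\label{sec:dgp}

\subsection{Model and impulse response estimand}

We observe $(y_t,z_t)$ for $t=1,\dots,T$, where
\begin{equation}\label{eq:model}
y_t=\sum_{j\ge0}\Theta_j\varepsilon_{t-j}+v_t,\qquad z_t=\lambda\varepsilon_{1,t}+\sqrt{1-\lambda^2}\,\nu_t,\qquad 0<\lambda\le1 .
\end{equation}
The shocks $\varepsilon_t\sim N(0,I_q)$ and the measurement errors $\nu_t\sim N(0,1)$ are i.i.d. The $n$ entries of $v_t$ are zero-mean stationary Gaussian processes. The processes $\varepsilon$, $\nu$, $v_1,\dots,v_n$ are mutually independent. This is the stationary IV design of LPW, with a serially uncorrelated instrument and with their finite-order dynamics left unrestricted. We assume throughout that $F=\lambda^2T\ge1$.

We identify a sequence $g=(g_j)_{j\in\mathbb Z}$ of real matrices with the function $g(x)=\sum_jg_jx^j$ on the unit circle. Its conjugate $\bar g$ has coefficients $g_{-j}$, and $g^*=\bar g'$. We call $g$ \emph{causal} if $g_j=0$ for $j<0$, and \emph{anticausal} if $g_j=0$ for $j>0$. The operator $P_J$ keeps lags $0,\dots,J$, and $P_{>J}$ keeps the lags above $J$. The autocovariances $f_j=\E(y_{t+j}y_t')$ satisfy
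\[
f=\Theta\Theta^*+D,
\]
where the spectrum $D(x)\geq 0$ of $v_t$ is diagonal.

Let $\theta=\Theta e_1$ be the response to the first shock, and let $\tau$ be the first entry of $\theta_0$. As in LPW, the estimand is the relative impulse response function $\beta=\theta/\tau$.

\subsection{Classes of DGPs}

Fix an integer $s\ge2$ and let $|\cdot|$ be the Frobenius norm. Let $\cH$ be the space of sequences with $\|g\|_{\cH}^2=\sum_j(1+|j|)^{2s}|g_j|^2<\infty$. A \emph{DGP} is a pair $(\Theta,D)$ as above, with both parts in $\cH$ and $\tau>0$. Topological terms refer to the norm of $\cH$. We use two classes.
\begin{itemize}
\item For any $q$, the class $\cD_q(B)$ contains the DGPs with $\|\Theta\|_{\cH}+\|D\|_{\cH}<B$ and $\tau>1/B$.
\item For $q<n$, the class $\cM_q(B)$ contains the DGPs in $\cD_q(B)$ for which every $q\times q$ minor of $\Theta(x)$ exceeds $1/B$ in modulus on the unit circle. For $q=n$ we define $\cM_n(B)$ in the same way, but also require $D=0$.
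\end{itemize}
Call $\Theta$ \emph{regular} if these minors have no zeros on the circle. Regular $\Theta$ form an open and dense set.\footnote{Openness is clear. For density, approximate $\Theta$ by a polynomial, perturb $\Theta_0$ so that no minor vanishes at $x=0$, and replace $\Theta(x)$ by $\Theta(rx)$ for a suitable $r$ near one.} Zeros inside the circle, such as those caused by foresight, are allowed. If $D>0$, then $\theta^*f^{-1}\theta<1$ at every frequency, so the shock is not spanned by past, present and future macro data.

\subsection{Loss functions}

Define
\[
\|g\|_2^2=\sum_j|g_j|^2,\qquad \|g\|_c=\sup_{a\le b}\Big|\sum_{j=a}^bg_j\Big|,\qquad
\|g\|_{[h]}^2=\sum_j\frac{|g_j|^2}{(1+\dist(j,\{0,h,-h\}))^2}\quad(h\ge0).
\]
We call these the \emph{lag norms}. The \emph{total loss} of an estimator $\hat\beta$ is $\|\hat\beta-\beta\|_2^2$. The \emph{cumulative loss} is $\|\hat\beta-\beta\|_c^2$. When $y_t$ consists of first differences, it bounds the squared error in the response of the levels at all horizons at once. The \emph{horizon-$h$ loss} is $|\hat\beta_h-\beta_h|^2$, and $\|\cdot\|_{[h]}$ is a device for studying it. Since IV estimators need not have moments, \emph{risk} means the expectation of $\min\{\text{loss},1\}$.

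\section{Estimation methods}\label{sec:est}

Let $T\ge4$ and choose a lag length $1\leq p\le\sqrt T$. Put $N=T-p$ and $Y_t=(y_t',\dots,y_{t+p}')'$, and define
\[
\hat c=\frac1N\sum_{t=1}^NY_tz_t,\qquad \hat f_j=\frac1N\sum_{t=1}^Ny_{t+j}y_t'\quad(0\le j\le p),\qquad \hat S=\frac1N\sum_{t=1}^NY_tY_t' .
\]
Set $\hat f_{-j}=\hat f_j'$, and $\hat f_j=0$ for $|j|>p$. Let $\hat\sigma^2$ be the largest eigenvalue of $\hat S$. We view vectors in $\mathbb R^{n(p+1)}$ as sequences supported on lags $0,\dots,p$. If $\hat\pi$ is the first entry of $\hat c_0$, then $\hat c/\hat\pi$ is LP-IV without controls. A tilde marks the objects that belong to a second DGP $(\tilde\Theta,\tilde D)$. Approximate minimizers below are taken from fixed countable dense sets, so that they are measurable.

\paragraph{Projected LP-IV.}
This estimator projects $\hat c$ on one of a list of subspaces $V\subset\mathbb R^{n(p+1)}$. The list is computed from the macro data alone, and each entry has a nonrandom complexity $\kappa_V$.
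\begin{enumerate}
\item \textbf{Truncation.} For $0\le h\le p$, include the sequences supported on lags $0,\dots,h$, with $\kappa_V=n(h+1)$.
\item \textbf{Factor fits.} For all positive integers $(q,B,J,k)$ with $q\le n$, divide $[-B,B)^{nq(J+1)}$ into cubes of side $2^{-k}$. For each cube, consider the DGPs in $\cM_q(B)$ with $P_J\tilde\Theta$ in that cube. If there are any, take one that minimizes $\|\tilde f-\hat f\|_2$ to within $1/T$. Include the line spanned by its $P_p\tilde\theta$, with
\[
\kappa_V=nq(J+1)\log(2^{k+1}B)+q+B+J+k .
\]
\end{enumerate}
Then $\kappa_V\ge\dim V$ and $\sum_Ve^{-\kappa_V}\le(e-1)^{-1}+(e-1)^{-4}<1$. Let $\Pi_V$ be the orthogonal projection on $V$, and let $\hat V$ minimize
\[
\|\hat c-\Pi_V\hat c\|_2^2+32\,\hat\sigma^2\kappa_V/N .
\]
The estimator $\hat\beta$ is $\Pi_{\hat V}\hat c$ divided by its first entry, or zero if that entry vanishes. In a factor fit, the macro data supply the dynamics as a function of the short-run responses, and the instrument only picks the cube.

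\paragraph{Short-horizon IV.}
This estimator takes $q$, $B$ and $J\le p$ as given and uses the instrument at horizons $0,\dots,J$ only. Choose a lag norm and set
\[
\begin{array}{c|ccc}
 & \|\cdot\|_2&\|\cdot\|_c&\|\cdot\|_{[h]}\\ \hline
p&\lfloor T^{1/(2s+1)}\rfloor&\lfloor T^{1/(2s)}\rfloor&\lfloor T^{1/(2s)}\rfloor\\
r_T^2&T^{-2s/(2s+1)}&T^{-(2s-1)/(2s)}&T^{-1}
\end{array}
\]
The estimator is the response function $\tilde\beta$ of a DGP in $\cM_q(B)$ that minimizes, to within one,
\begin{equation}\label{eq:md}
Q(\tilde\Theta,\tilde D)=r_T^{-1}\|\hat f-\tilde f\|+\sqrt T\,\|P_J(\hat c-\hat\pi\tilde\beta)\| .
\end{equation}

\section{Results}\label{sec:res}

Unless stated otherwise, $C$ and $J_0$ are constants that depend only on $(n,q,s,B)$. No constant depends on $T$, $\lambda$, $h$, or the choice of lag norm.

\subsection{With more series than shocks, the macro data determine all but finitely many parameters}

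\begin{thm}\label{thm:id}
Let $q\le n$. There are $J_0$ and $C$ such that, for any two DGPs in $\cM_q(B)$, any $J\ge J_0$, and any lag norm,
\[
\|\Theta-\tilde\Theta\|+\|D-\tilde D\|\le C\big(\|f-\tilde f\|+\|P_J(\Theta-\tilde\Theta)\|\big).
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:id}.
\end{proof}

The inequality is global: the two DGPs need not be close to each other or to a static model. In an invertible model, $f$ and the impact responses determine all other responses, and this is the source of the precision of SVAR-IV. Theorem~\ref{thm:id} shows that the same property holds without invertibility, with ``impact'' replaced by ``the first $J_0$ horizons.''

\subsection{A robust estimator has the precision of SVAR-IV when $n>q$}

\begin{thm}\label{thm:upper}
Let $\hat\beta$ be projected LP-IV with $p=\lfloor T^{1/(2s+1)}\rfloor$. Under total loss:
\begin{enumerate}[(a)]
\item For every $q$ and $B$, its risk on $\cD_q(B)$ is at most $CF^{-2s/(2s+1)}$.
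\item For every $q\le n$ and $B$, its risk on $\cM_q(B)$ is at most
\[
C\Big(T^{-2s/(2s+1)}+\frac{\log(eF)}F\Big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The rate in (a) is that of LP-IV truncated at the best horizon. Since $q$ is arbitrary there, part (a) also covers cross-correlated noise, which can be counted as further common shocks. The factor structure is therefore needed for the gain in (b), but not for consistency.

\subsection{No estimator has that precision when $n\le q$}

\begin{thm}\label{thm:lower}
Let $\mathcal N$ be any neighborhood of a DGP $(\Theta,D)$, and let $\lambda^2\le1/2$. The constants $c>0$ and $h_0$ below depend only on the DGP, $\mathcal N$ and $s$.
\begin{enumerate}[(a)]
\item Suppose $n\le q$, and suppose that $D(x)>0$, $\Theta(x)$ has rank $n$, and $\theta(x)\ne0$ everywhere on the circle. Then the maximal risk over $\mathcal N$ of any estimator is at least
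\[
cF^{-2s/(2s+1)},\qquad cF^{-(2s-1)/(2s)},\qquad c\min\{F^{-1},h^{-2s}\}
\]
under total loss, cumulative loss, and horizon-$h$ loss with $h\ge h_0$, respectively. This holds even if $f$ and $\lambda$ are known.
\item Suppose instead that $f(x)>0$ on the circle, $q\ge2$, and $\Theta e_2$ is not a constant multiple of $\theta$. Then the same three bounds hold with $T$ in place of $F$, and $c/F$ may be added to the first two. This holds even if $D$ and $\lambda$ are known.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

Part (a) shows that Theorem~\ref{thm:upper}(a) is sharp when $n\le q$. At a given horizon $h\geq h_0$, nothing then improves by more than a constant factor on the better of LP-IV and reporting zero.

Part (b) shows that Theorem~\ref{thm:upper}(b) is sharp up to the logarithm. It applies in particular when $n=q\geq2$, $D=0$, and $\det\Theta$ has no zeros in the closed unit disc. All nearby DGPs without noise are then invertible. Hence projected LP-IV, applied to a non-invertible DGP with $n>q$, essentially matches the best rate that SVAR-IV could have under its own assumptions. For fixed $\lambda$ the logarithmic term is asymptotically negligible, and the rates on the two sides of the threshold differ by the factor $\lambda^{-4s/(2s+1)}$.

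\subsection{With two more series than shocks, the gain holds horizon by horizon}

Say that the noise is \emph{stably identified} on a set $\cU\subset\cM_q(B)$ if there is a constant $C_{\cU}$ such that
\[
\|D-\tilde D\|\le C_{\cU}\|f-\tilde f\|
\]
for all $(\Theta,D)\in\cU$, all $(\tilde\Theta,\tilde D)\in\cM_q(B)$, and all lag norms. This holds trivially on $\cM_n(B)$. If $n\ge2q+1$, it holds on all of $\cM_q(B)$ by the argument of Anderson and Rubin (1956), which we recall after Lemma~\ref{lem:noise}. Generically, far fewer series suffice.

\begin{thm}\label{thm:generic}
\leavevmode
\begin{enumerate}[(a)]
\item If $n\ge q+2$, there is an open and dense subset of $\cM_q(B)$ in which every point has a neighborhood where the noise is stably identified.
\item If $n\ge q+2$, there is a dense $G_\delta$ set of causal $\Theta\in\cH$ with the following property. Suppose $\Theta\Theta^*+D=\tilde\Theta\tilde\Theta^*+\tilde D$, where $D$ and $\tilde D$ are diagonal and $\tilde\Theta$ is any causal, absolutely summable $n\times q$ sequence. Then $\tilde D=D$.
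\item If $n\le q+1$, the property in (b) fails on a nonempty open set of $\Theta$.
\end{enumerate}
\end{thm}

\begin{proof}
See Appendix~\ref{app:generic}.
\end{proof}

Part (b) involves no instrument and places no bound on the rival model. Among models in which $\Theta(x)$ has full column rank on the closed unit disc, $\Theta$ is the Wold factor of $f-D$ and is unique up to a constant orthogonal matrix (Rozanov, 1967). With $q+2$ noisy series, only the familiar SVAR rotation problem then remains.

\begin{thm}\label{thm:horizon}
Suppose the noise is stably identified on $\cU\subset\cM_q(B)$. Fix $J\ge J_0$, and let $T$ be large enough that $p\ge J$. Then, uniformly on $\cU$, short-horizon IV computed with the relevant lag norm satisfies
\begin{gather*}
\E\|\tilde\beta-\beta\|_2^2\le C'\Big(T^{-2s/(2s+1)}+\frac1F\Big),\qquad
\E\|\tilde\beta-\beta\|_c^2\le C'\Big(T^{-(2s-1)/(2s)}+\frac1F\Big),\\
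\E|\tilde\beta_h-\beta_h|^2\le C'\Big(\frac1T+\frac{(1+h)^{2-2s}}F\Big)\quad\text{for every }h\ge0 .
\end{gather*}
The constant $C'$ depends only on $(n,q,s,B,J,C_{\cU})$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:horizon}.
\end{proof}

The first two rates match Theorem~\ref{thm:lower}(b) exactly. The third has the same form as the variance of SVAR-IV: a term that does not depend on the instrument, plus a term that does but dies out with the horizon.

\subsection{Discussion: what does this imply for the simulation evidence?}

The factor model of LPW has $q=6$, and their designs have $\lambda^2$ between about $0.16$ and $0.45$. In its stationary version, $\Theta(x)$ is a matrix of loadings times a $6\times6$ matrix that is nonsingular on the circle. For $n>6$, regularity thus means that every six rows of the loading matrix are linearly independent.

Subject to the rank conditions, which we have not checked numerically, their five-variable stationary DGPs fall under Theorem~\ref{thm:lower}(a). No robust estimator can improve on the rate of LP-IV there without restricting the dynamics. Seven variables are exactly enough for Theorem~\ref{thm:upper}(b), and thirteen guarantee Theorem~\ref{thm:horizon}. We do not claim that eight suffice in their model, because a low-order parametric family need not meet the generic set of Theorem~\ref{thm:generic}. Their baseline model has cointegrated factors. After differencing, its minors vanish at frequency zero, so our results do not cover it.

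\section{Conclusion and directions for future research}\label{sec:conc}

SVAR-IV is precise because it asks the instrument for only finitely many numbers. Invertibility is one way to justify this. Having more series than common shocks is another, and it tolerates both foresight and noise. With no more noisy series than common shocks, the imprecision of LP-IV is unavoidable.

Four questions remain. First, we do not know whether the logarithm in Theorem~\ref{thm:upper}(b) is necessary, nor what the best horizon-specific rates are when $n=q+1$. Second, cointegration calls for a version of Theorem~\ref{thm:id} that allows zeros on the unit circle. Third, applications need a fast algorithm and evidence on the size of the constants. Fourth, we have studied point estimation only, and have not constructed confidence sets.

\appendix
\section{Proofs}

Subscripts on sequences denote lags. Superscripts in parentheses select rows of a matrix, entries of a row vector, or diagonal entries of a diagonal matrix. Let $\|M\|_*=\sum_j(1+|j|)|M_j|$. Every lag norm has three properties.
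\begin{enumerate}[(N1)]
\item $\|Mg\|$ and $\|gM\|$ are at most $\|M\|_*\|g\|$. This holds because a shift by $k$ lags multiplies the norm by at most $1+|k|$.
\item The norm is unchanged by conjugation and transposition. It does not increase when we pass to a submatrix or keep only an interval of lags.
\item $\frac12\|g\|_{[0]}\le\|g\|\le\sum_j|g_j|$. In particular, $|g_j|\le2(1+|j|)\|g\|$.
\end{enumerate}

Call a function \emph{tame} if its $\cH$ norm is at most $C$. The space $\cH$ consists of the functions on the circle with $s$ square-integrable derivatives. By the Leibniz rule, products of tame functions are tame, and so are reciprocals of tame scalar functions whose modulus exceeds $1/C$. Since $s\ge2$, the Cauchy--Schwarz inequality gives, for tame $M$ and $J\geq1$,
\begin{equation}\label{eq:tail}
\|M\|_*\le C,\qquad \sum_{|j|\geq J}(1+|j|)|M_j|\le CJ^{-1/2}.
\end{equation}

\subsection{Auxiliary lemmas}

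\begin{lem}\label{lem:toep}
Let $M$ and $M^{-1}$ be tame. Suppose $Mg=b+e$, where $g,b,e\in\cH$, $g$ is causal, and $b$ is anticausal. There is $J_0$ such that, for any lag norm, $J\ge J_0$, and $j,h\ge0$,
\begin{align}
\|g\|&\le2\|P_Jg\|+C\|e\|,\label{eq:t1}\\
|g_j|&\le C(1+j)^{1-s}\|g\|+C(1+j)\|e\|,\label{eq:t2}\\
|g_h|&\le C(1+h)^{1-s}\|g\|_{[h]}+C\|e\|_{[h]}.\label{eq:t3}
\end{align}
\end{lem}

\begin{proof}
We have $g=M^{-1}b+M^{-1}e$, with $\|b\|\le C\|g\|+\|e\|$ and $\|M^{-1}e\|\le C\|e\|$. Since $b$ is anticausal, $P_{>J}(M^{-1}b)=P_{>J}\{(P_{>J}M^{-1})b\}$. By \eqref{eq:tail},
\[
\|P_{>J}g\|\le CJ^{-1/2}\|g\|+C\|e\|.
\]
This gives \eqref{eq:t1} once $CJ^{-1/2}\le1/2$. Next, by Cauchy--Schwarz and (N3),
\[
|(M^{-1}b)_j|\le\Big(\sum_{k\ge0}(1+k)^2|(M^{-1})_{j+k}|^2\Big)^{1/2}\|b\|_{[0]}\le C(1+j)^{1-s}\|b\| .
\]
Combining this with $|(M^{-1}e)_j|\le C(1+j)\|e\|$ gives \eqref{eq:t2}. Combining it with $|(M^{-1}e)_h|\le\|M^{-1}e\|_{[h]}$ gives \eqref{eq:t3}.
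\end{proof}

For two DGPs in $\cM_q(B)$, write
\[
E=f-\tilde f,\qquad\Delta=\tilde D-D,\qquad G=\Theta\Theta^*-\tilde\Theta\tilde\Theta^*=E+\Delta .
\]
If $n>q$, let $S$ be any set of $q+1$ series. Let $w$ be the $1\times n$ row that vanishes outside $S$ and whose entries in $S$ are the $q\times q$ minors of $\tilde\Theta^{(S)}$, signed so that $w\tilde\Theta=0$. Define the causal $1\times q$ row
\[
a=w\Theta=w(\Theta-\tilde\Theta).
\]
Multiplying $G=E+\Delta$ on the left by $w$ gives the basic identity
\begin{equation}\label{eq:key}
a\Theta^*=w\Delta+wE .
\end{equation}

\begin{lem}\label{lem:noise}
Let $n>q$. For any lag norm, $J\ge J_0$, and $j\ge0$:
\begin{enumerate}[(i)]
\item $\|\Delta^{(i)}\|\le C(\|a\|+\|E\|)$ for $i\in S$.
\item $\|a\Theta^{(k)*}\|\le C\|E\|$ for $k\notin S$.
\item $\|a\|\le2\|P_Ja\|+C\|E\|$, and $|a_j|\le C(1+j)^{-1}\|a\|+C(1+j)\|E\|$.
\end{enumerate}
\end{lem}

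\begin{proof}
The row $w$ is tame, and so is $1/w^{(i)}$ for $i\in S$. Since $\Delta$ is diagonal, entries $i$ and $k$ of \eqref{eq:key} give (i) and (ii).

For (iii), take $I\subset S$ with $q$ elements and put $K=\Theta^{(I)*}\diag(1/w^{(i)})_{i\in I}$. Both $K$ and $K^{-1}$ are tame. By \eqref{eq:key},
\[
aK=(\Delta^{(i)})_{i\in I}+e,\qquad\|e\|\le C\|E\|.
\]
The functions $\Delta^{(i)}$ are differences of spectra, so they are real-valued on the circle. Subtracting the conjugate equation eliminates them, which leaves $aK-\bar a\bar K=e-\bar e$. Hence
\[
aK\bar K^{-1}=\bar a+(e-\bar e)\bar K^{-1}.
\]
Here $a$ is causal and $\bar a$ is anticausal. Transpose and apply \eqref{eq:t1} and \eqref{eq:t2}.
\end{proof}

If $n\ge2q+1$, there is a set $I$ of $q$ series outside $S$, and $\Theta^{(I)*}$ has a tame inverse. Part (ii) then gives $\|a\|\le C\|E\|$. Since $S$ is arbitrary, part (i) gives stable identification on all of $\cM_q(B)$.

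\begin{lem}\label{lem:common}
Let $q\le n$ and $g=\Theta u-\tilde\Theta\tilde u$, where $u,\tilde u\in\mathbb R^q$ have norm at most $B+1$. For any lag norm, $J\ge J_0$, and $h\geq0$,
\[
\|g\|\le C(\|P_Jg\|+\|G\|),\qquad |g_h|\le C(1+h)^{1-s}\|g\|_{[h]}+C\|G\|_{[h]} .
\]
\end{lem}

\begin{proof}
Take any set $I$ of $q$ series, and let $G^{(II)}$ be the corresponding block of $G$. Put $d=\det\tilde\Theta^{(I)}$ and $A=(\adj\tilde\Theta^{(I)})^*$, so that $\tilde\Theta^{(I)*}A=\bar dI_q$. Multiplying the definition of $G^{(II)}$ on the right by $A$ gives
\[
\bar d\,\tilde\Theta^{(I)}=\Theta^{(I)}\Theta^{(I)*}A-G^{(II)}A.
\]
Therefore
\[
\bar d\,(\Theta^{(I)})^{-1}g^{(I)}=\big(\bar du-\Theta^{(I)*}A\tilde u\big)+(\Theta^{(I)})^{-1}G^{(II)}A\tilde u .
\]
The first term on the right is anticausal, and the second has norm at most $C\|G\|$. The matrix $\bar d\,(\Theta^{(I)})^{-1}$ and its inverse are tame. Apply \eqref{eq:t1} and \eqref{eq:t3}, and sum over $I$.
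\end{proof}

\begin{lem}\label{lem:mom}
Let $\hat\theta=N^{-1}\sum_{t=1}^NY_t\varepsilon_{1,t}$. On $\cD_q(B)$ we have $\E\hat\sigma^2\le C$ and $\E|\hat c_j-\lambda\theta_j|^2\le C/T$ for $j\le p$. Moreover,
\begin{gather*}
\E\|\hat\theta-\theta\|_2^2+\E\|\hat f-f\|_2^2\le C(p/T+p^{-2s}),\\
\E\|\hat f-f\|_c^2\le C(p/T+p^{1-2s}),\qquad \E\|\hat f-f\|_{[h]}^2\le C(1/T+p^{-2s}).
\end{gather*}
\end{lem}

\begin{proof}
Let $u_t$ and $u_t^\dagger$ be jointly Gaussian, zero-mean stationary scalar processes, and let $Z=N^{-1}\sum_{t\le N}(u_tu_t^\dagger-\E u_tu_t^\dagger)$. Write the two samples as $A_1\zeta$ and $A_2\zeta$ with $\zeta$ standard normal. Then
\begin{equation}\label{eq:quad}
\E Z^2\le\frac{2|A_1'A_2|^2}{N^2}\le\frac2N\,\E(u_t^2)\,\sup_xf_{u^\dagger}(x),
\end{equation}
where $f_{u^\dagger}$ is the spectrum of $u^\dagger$. As for any centered Gaussian quadratic form, $\E Z^4\le15(\E Z^2)^2$.

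By \eqref{eq:quad}, every entry of $\hat c$, $\hat\theta$, $\hat f$ and $\hat S$ has variance at most $C/T$. These statistics are unbiased up to lag $p$. The omitted tails have squared norm at most $Cp^{-2s}$ in $\|\cdot\|_2$ and $\|\cdot\|_{[h]}$, and at most $Cp^{1-2s}$ in $\|\cdot\|_c$. The weights in $\|\cdot\|_{[h]}^2$ have a sum that is bounded in $h$. The largest eigenvalue of $\E\hat S$ is at most $\sup_x|f(x)|$, so $\E\hat\sigma^2\le C+Cp/\sqrt T\le C$.

It remains to bound the random part in $\|\cdot\|_c$. For an interval $L\subset[0,p]$, take $u_t=\sum_{j\in L}y_{i,t+j}$ and $u^\dagger_t=y_{k,t}$. Since $\E u_t^2\le C|L|$, we get $\E|\sum_{j\in L}(\hat f_j-f_j)|^4\le(C|L|/T)^2$. By Billingsley (1968, Theorem 12.2), applied to each entry, such a bound for all intervals implies that the largest partial sum exceeds $u>0$ with probability at most $C(p/T)^2u^{-4}$. Its second moment is therefore at most $Cp/T$. Negative lags follow by symmetry.
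\end{proof}

\begin{lem}\label{lem:pert}
Let $(\Theta,D)$ satisfy the assumptions of Theorem~\ref{thm:lower}(a), and let $\psi=(\Theta\Theta^*)^{-1}\theta/\tau$. For every $\delta>0$ there are $\eta>0$ and $m_0$ with the following property. To each scalar sequence $g$ supported on lags $j\ge m_0$ with $\|g\|_{\cH}\le\eta$ corresponds a DGP $(\Theta[g],D[g])\in\mathcal N$ with spectrum $f$. For any two such sequences, in both $\|\cdot\|_2$ and $\|\cdot\|_c$,
\begin{equation}\label{eq:pert}
\|\theta[g]-\theta[\tilde g]\|\le C\|g-\tilde g\|,\qquad\|\beta[g]-\beta[\tilde g]-(g-\tilde g)\psi\|\le\delta\|g-\tilde g\| .
\end{equation}
Here $C$ may depend on $(\Theta,D)$.
\end{lem}

\begin{proof}
Let $R=(\Theta\Theta^*)^{-1}\Theta$ and $W=R^*R$. Both lie in $\cH$, with $\Theta W=R$ and $\Theta W\Theta^*=I_n$. Let $P_+=P_{>0}+\frac12P_0$. This operator does not increase the norms in use, and $P_+U+(P_+U)^*=U$ whenever $U=U^*$. For small $\eta$, the map
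\[
X\mapsto P_+\{(g+\bar g)W-XX^*\}
\]
is a contraction of a ball of radius $C\eta$ in $\cH$. Its fixed point $X$ is causal and satisfies $(I+X)(I+X)^*=I+(g+\bar g)W$. Set
\[
\Theta[g]=\Theta(I+X),\qquad D[g]=D-(g+\bar g)I_n .
\]
This pair has spectrum $f$. It is within $C\eta$ of $(\Theta,D)$, so it is a DGP in $\mathcal N$ for small $\eta$.

Let $k=g-\tilde g$. Subtract the two fixed-point equations. Since $\|XX^*-\tilde X\tilde X^*\|\le C\eta\|X-\tilde X\|$ by (N1), we obtain
\[
\|X-\tilde X\|\le C\|k\|,\qquad\|X-\tilde X-P_+\{(k+\bar k)W\}\|\le C\eta\|k\| .
\]
The first bound gives the first part of \eqref{eq:pert}. Let $W^\circ$ be $W$ restricted to lags $|j|<m_0$. Then $kW^\circ$ has only positive lags and $\bar kW^\circ$ only negative ones, so $P_+\{(k+\bar k)W^\circ\}=kW^\circ$. With $\eta'=\eta+m_0^{-1/2}$, the bound \eqref{eq:tail} now yields
\[
\|\theta[g]-\theta[\tilde g]-kRe_1\|\le C\eta'\|k\| .
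\]
The lag-zero coefficient of $kRe_1$ involves only the lags $j\le-m_0$ of $R$. Hence $|\tau[g]-\tau[\tilde g]|\le C\eta'\|k\|$. Finally,
\[
\beta[g]-\beta[\tilde g]=\frac{\theta[g]-\theta[\tilde g]}{\tau[g]}-\beta[\tilde g]\,\frac{\tau[g]-\tau[\tilde g]}{\tau[g]},
\]
with $|\tau[g]-\tau|\le C\eta$ and $Re_1=\tau\psi$. The second part of \eqref{eq:pert} follows by making $\eta'$ small.
\end{proof}

\subsection{Proof of Theorem \ref{thm:id}}\label{app:id}

If $q=n$, then $\Delta=0$. If $q<n$, causality gives $P_Ja=P_J\{wP_J(\Theta-\tilde\Theta)\}$, so $\|P_Ja\|\le C\|P_J(\Theta-\tilde\Theta)\|$. Parts (i) and (iii) of Lemma~\ref{lem:noise}, applied to every $S$, give
\[
\|\Delta\|\le C\big(\|E\|+\|P_J(\Theta-\tilde\Theta)\|\big).
\]
In both cases the same bound holds for $G=E+\Delta$. Now apply Lemma~\ref{lem:common} with $u=\tilde u=e_\ell$ for $\ell=1,\dots,q$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

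In this proof $\|\cdot\|=\|\cdot\|_2$.

\paragraph{Selection.}
Condition on the processes $y$ and $\varepsilon$. This fixes the list of subspaces, the vector $\mu=\lambda\hat\theta$, and the number $\varsigma=\hat\sigma^2/N$. Because $\nu$ is independent of $(y,\varepsilon)$, we have $\hat c=\mu+\xi$, where $\xi$ is centered Gaussian with covariance $(1-\lambda^2)\hat S/N\le\varsigma I$.

Fix an entry $V$ of the list. For each entry $U$, put $Z_U=\|\Pi_{U+V}\xi\|$. Then $Z_U^2/\varsigma$ is stochastically dominated by a chi-squared variable with at most $\kappa_U+\kappa_V$ degrees of freedom, so $\E\exp\{Z_U^2/(4\varsigma)\}\le e^{\kappa_U+\kappa_V}$. The variable
\[
\Omega=\sup_U\{Z_U^2/(4\varsigma)-\kappa_V-2\kappa_U\}
\]
thus satisfies $\E e^\Omega\le\sum_Ue^{-\kappa_U}\le1$, and hence $\E\Omega\le0$.

Let $\hat\mu=\Pi_{\hat V}\hat c$ and $\mu_V=\Pi_V\mu$. By the definition of $\hat V$,
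\[
\|\hat c-\hat\mu\|^2+32\varsigma\kappa_{\hat V}\le\|\hat c-\mu_V\|^2+32\varsigma\kappa_V.
\]
Expanding the squares gives
\[
\|\hat\mu-\mu\|^2\le\|\mu_V-\mu\|^2+2Z_{\hat V}\|\hat\mu-\mu_V\|+32\varsigma(\kappa_V-\kappa_{\hat V}).
\]
The middle term is at most $4Z_{\hat V}^2+\frac12\|\hat\mu-\mu\|^2+\frac12\|\mu_V-\mu\|^2$, and $Z_{\hat V}^2\le4\varsigma(\Omega+\kappa_V+2\kappa_{\hat V})$. Therefore
\[
\|\hat\mu-\mu\|^2\le3\|\mu_V-\mu\|^2+96\varsigma\kappa_V+32\varsigma\Omega .
\]
Also $\|\mu_V-\mu\|\le\lambda\{\|\hat\theta-\theta\|+\dist(\theta,V)\}$ and $\|\mu-\lambda\theta\|=\lambda\|\hat\theta-\theta\|$. Take conditional and then unconditional expectations, and use Lemma~\ref{lem:mom}:
\begin{equation}\label{eq:oracle}
\lambda^{-2}\,\E\|\hat\mu-\lambda\theta\|^2\le C\Big\{\frac pT+p^{-2s}+\E\dist(\theta,V)^2+\frac{\kappa_V}F\Big\}.
\end{equation}

\paragraph{Normalization.}
Let $\chi=\|\hat\mu-\lambda\theta\|/(\lambda\tau)$. If $\chi\le1/2$, the first entry of $\hat\mu$ is at least $\lambda\tau/2$, and $\|\hat\beta-\beta\|\le2(1+\|\beta\|)\chi$. Otherwise $1\le4\chi^2$. So the risk is at most $C\,\E\chi^2$, and it obeys the bound \eqref{eq:oracle}. With our choice of $p$, the first two terms there are at most $CT^{-2s/(2s+1)}$.

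\paragraph{Choice of $V$.}
For (a), take the truncation at $h=\lfloor F^{1/(2s+1)}\rfloor\le p$. Then $\dist(\theta,V)^2\le B^2(1+h)^{-2s}$ and $\kappa_V=n(h+1)$. The claim follows because $F\le T$.

For (b), we may round $B$ up to an integer. Take $J=J_0$, the smallest $k\ge1$ with $2^{-k}\le F^{-1/2}$, and the cube that contains the true $P_J\Theta$. The true DGP competes in that cube. The fitted DGP therefore satisfies
\[
\|\tilde f-f\|\le2\|\hat f-f\|+1/T,\qquad\|P_J(\Theta-\tilde\Theta)\|\le CF^{-1/2}.
\]
By Theorem~\ref{thm:id},
\[
\dist(\theta,V)\le\|\theta-\tilde\theta\|+\|P_{>p}\theta\|\le C\big(\|\hat f-f\|+F^{-1/2}+p^{-s}\big).
\]
Since $\kappa_V\le C\log(eF)$, the claim follows from \eqref{eq:oracle} and Lemma~\ref{lem:mom}. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Constants now depend on the given DGP and on $\mathcal N$.

\paragraph{Divergences.}
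In both parts $f>0$. Since $\theta\theta^*\le f$ and $\lambda^2\le1/2$, we have $f-\lambda^2\theta\theta^*\ge f/2$. After shrinking $\mathcal N$, the joint spectrum of $(y_t,z_t)$ is thus at least $cI$ throughout $\mathcal N$, and so is the covariance matrix $\Sigma$ of the sample. For two DGPs in $\mathcal N$, the sum of the two Kullback--Leibler divergences is
\begin{equation}\label{eq:kl}
\tfrac12\operatorname{trace}\{(\Sigma-\tilde\Sigma)\tilde\Sigma^{-1}(\Sigma-\tilde\Sigma)\Sigma^{-1}\}\le C|\Sigma-\tilde\Sigma|^2\le C\big(T\|f-\tilde f\|_2^2+F\|\theta-\tilde\theta\|_2^2\big).
\end{equation}

\paragraph{Families of DGPs.}
For (a), use the family in Lemma~\ref{lem:pert} and put $\mathcal T=F$. For (b), use $\Theta[g]=\Theta+ge_1e_1'$ and $D[g]=D$, with $m_0=1$ and $\eta$ small, and put $\mathcal T=T$. This second family satisfies \eqref{eq:pert} with $\psi=e_1/\tau$ and $\delta=0$. In both cases, \eqref{eq:kl} bounds the divergence by $C\mathcal T\|g-\tilde g\|_2^2$.

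The function $\psi$ has no zeros on the circle, so it has the left inverse $(\psi^*\psi)^{-1}\psi^*\in\cH$. By (N1), $\|k\psi\|\ge c\|k\|$ for scalar $k$. Fix a lag $j_0$ with $\psi_{j_0}\ne0$. Take $\delta<|\psi_{j_0}|/2$ so small that, in both norms,
\[
\|\beta[g]-\beta[\tilde g]\|\ge c\|g-\tilde g\| .
\]

\paragraph{Testing bounds.}
We use Assouad's lemma (Tsybakov, 2009, Theorem 2.12). If distributions are indexed by $\omega\in\{0,1\}^m$ and neighbors have divergence at most $\alpha$, then every estimator of $\omega$ has maximal expected Hamming error at least $me^{-\alpha}/4$. The case $m=1$ is the two-point bound. Given $\hat\beta$, choose the hypothesis whose $\beta$ is nearest to it. The distance from that $\beta$ to the truth is at most twice the error of $\hat\beta$. Below, $\gamma>0$ is small enough that all perturbations have $\|g\|_{\cH}\le\eta$ and all distances between hypotheses are below one. Truncating the loss then has no effect on the argument.

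Let $t=\gamma m^{-s-1/2}$ and $g_\omega=t\sum_{j=0}^{m-1}\omega_jx^{m+j}$, so that $\|g_\omega\|_{\cH}\le2^s\gamma$.
\begin{itemize}
\item For total loss, take $m=m_0\lceil\mathcal T^{1/(2s+1)}\rceil$. Neighbors have divergence at most $C\mathcal Tt^2\le C$. The risk is at least $cmt^2\ge c\mathcal T^{-2s/(2s+1)}$.
\item For cumulative loss, take $m=m_0\lceil\mathcal T^{1/(2s)}\rceil$ and compare $\omega=(0,\dots,0)$ with $\omega=(1,\dots,1)$. The divergence is at most $C\mathcal Tmt^2\le C$. The risk is at least $c(mt)^2\ge c\mathcal T^{-(2s-1)/(2s)}$.
\item For horizon $h\ge h_0=m_0+|j_0|$, compare $g=0$ with $g=t'x^{h-j_0}$, where $t'=\gamma\min\{\mathcal T^{-1/2},h^{-s}\}$. The divergence is at most $C$. By \eqref{eq:pert}, the two values of $\beta_h$ differ by at least $t'|\psi_{j_0}|/2$.
\end{itemize}

For the term $c/F$ in (b), rotate the first two columns of $\Theta$ by the angle $\varphi=\gamma F^{-1/2}$. This leaves $f$ and $D$ unchanged, so the divergence is bounded by \eqref{eq:kl}. The derivative of $\beta$ at $\varphi=0$ is $\{\Theta e_2-(e_1'\Theta_0e_2)\beta\}/\tau$, which is nonzero by assumption. The two-point bound gives risk at least $c/F$ under total and cumulative loss. The larger of two lower bounds is at least their average. \qed

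\subsection{Proof of Theorem \ref{thm:generic}}\label{app:generic}

Let $J\ge1$, let $\Theta^\flat$ be a causal polynomial of degree $d$, and let $m>J+d$ and $t>0$. Define $\Theta^\circ$ by adding $t(x^m,x^{2m},\dots,x^{qm})$ to every row of $\Theta^\flat$. For any causal, absolutely summable row $a$, any series $k$, and any $0\le j\le J$ and $1\le\ell\le q$,
\begin{equation}\label{eq:lac}
\big(a\,\Theta^{\circ(k)*}\big)_{j-\ell m}=t\,a_j^{(\ell)}+t\sum_{i=1}^{q-\ell}a^{(\ell+i)}_{j+im}.
\end{equation}
Indeed, $a\Theta^{\flat(k)*}$ has no lags below $-d$, whereas $j-\ell m<-d$. The entries $a^{(\ell')}$ with $\ell'<\ell$ do not contribute because $j<m$.

\paragraph{Part (a).}
The set of points that have a neighborhood with stable identification is open, so we need only prove density. Take any DGP in $\cM_q(B)$. The inequalities that constrain $\Theta$ are strict, so small changes in $\Theta$ keep the DGP in the class. Approximate its $\Theta$ by a polynomial $\Theta^\flat$, and set $J=J_0$. We will choose $m$ independently of $t$. Taking $t$ small then puts $\Theta^\circ$ as close to the given point as we like.

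Now take any two DGPs in $\cM_q(B)$ and any $S$. Since $n\ge q+2$, there is a series $k\notin S$. By Lemma~\ref{lem:noise}(ii),
\[
\|a\Theta^{\circ(k)*}\|\le C\|E\|+\|\Theta-\Theta^\circ\|_*\|a\| .
\]
Bound the left side of \eqref{eq:lac} using (N3). Bound the terms $a_{j+im}$ using Lemma~\ref{lem:noise}(iii). For $j\le J$ this gives
\[
|a_j|\le C_{m,t}\big(\|E\|+\|\Theta-\Theta^\circ\|_*\|a\|\big)+Cm^{-1}\|a\|,
\]
where $C$ depends on neither $m$ nor $t$. By Lemma~\ref{lem:noise}(iii) and (N3), $\|a\|\le2\sum_{j\le J}|a_j|+C\|E\|$. Hence the last display also holds with $\|a\|$ on the left and larger constants.

Choose $m$ so that $Cm^{-1}\le1/4$. Whenever $\|\Theta-\Theta^\circ\|_*<1/(4C_{m,t})$, we get $\|a\|\le2C_{m,t}\|E\|$. Lemma~\ref{lem:noise}(i) then gives stable identification on this neighborhood.

\paragraph{Part (b).}
For each $J\ge1$, let $\mathcal O_J$ be the union of the sets $\{\Theta:\|\Theta-\Theta^\circ\|_*<t/J\}$ over all $\Theta^\flat$, $m>J+d$ and $t>0$. This set is open and dense among causal sequences in $\cH$. By Baire's theorem, the regular $\Theta$ in $\bigcap_J\mathcal O_J$ form a dense $G_\delta$ set. Take such a $\Theta$, a rival $\tilde\Theta$ as in the statement, and any set $S$ of $q+1$ series.

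Causal, absolutely summable scalar sequences form an integral domain. The $q+1$ rows of $\tilde\Theta^{(S)}$ are therefore linearly dependent over it. So there is a nonzero, causal, absolutely summable row $w$, supported on $S$, with $w\tilde\Theta=0$. With $a=w\Theta$ we have $a\Theta^*=w\Delta$, as in \eqref{eq:key}. Hence $a\Theta^{(k)*}=0$ for $k\notin S$. Since $\Theta\in\mathcal O_J$, equation \eqref{eq:lac} gives
\[
|a_j^{(\ell)}|\le\frac1J\sum_{i\ge0}|a_i|+\sum_{i>J}|a_i|\qquad\text{for all }J\ge\max\{j,1\}.
\]
Letting $J\to\infty$ shows that $a=0$. Thus $w\Theta=0$ and $w\Delta=0$.

At any point $x$ with $w(x)\ne0$, all entries of $w(x)$ in $S$ are nonzero, because any $q$ rows of $\Theta(x)$ are independent. So $\Delta^{(i)}(x)=0$ for $i\in S$. Such points are dense in the circle, since a nonzero, causal, absolutely summable function cannot vanish on an arc. As $\Delta=\Theta\Theta^*-\tilde\Theta\tilde\Theta^*$ is continuous and $S$ is arbitrary, $\Delta=0$.

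\paragraph{Part (c).}
Take $D=I_n$. For $n\le q$ the claim follows from Lemma~\ref{lem:pert}, whose assumptions hold on a nonempty open set. For $n=q+1$, consider the smooth map $\Phi(\Theta)=\off(\Theta\Theta^*)$. It sends causal sequences in $\cH$ to Hermitian functions in $\cH$ with zero diagonal. Let $\Lambda$ be a constant matrix as in Proposition~\ref{prop:count}.

The derivative of $\Phi$ at $\Lambda$ acts at each lag $j\ge1$ by $X_j\mapsto\off(X_j\Lambda')$. This map is bijective, by Proposition~\ref{prop:count} and $nq=n(n-1)$. At lag zero the derivative acts by $X_0\mapsto\off(X_0\Lambda'+\Lambda X_0')$. This map is then onto the symmetric matrices with zero diagonal, and its kernel has dimension $q(q+1)/2$. By the implicit function theorem, the level sets of $\Phi$ near $\Lambda$ are manifolds of that dimension, with continuously varying tangent spaces.

The solutions of $X_0\Lambda'+\Lambda X_0'=0$ are the matrices $\Lambda A$ with $A$ skew-symmetric. They form a space of the smaller dimension $q(q-1)/2$. So at $\Lambda$, and by continuity at all nearby $\Theta$, some direction tangent to the level set changes the diagonal of $\Theta\Theta^*$. Move a little along the level set in that direction, and absorb the change in $D$. This gives the same spectrum with $\tilde D\ne D$. \qed

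\subsection{Proof of Theorem \ref{thm:horizon}}\label{app:horizon}

Let $Q_0$ be the value of \eqref{eq:md} at the true DGP. We have
\[
P_J(\hat c-\hat\pi\beta)=P_J(\hat c-\lambda\theta)-(\hat\pi-\lambda\tau)P_J\beta,
\]
so Lemma~\ref{lem:mom} gives $\E Q_0^2\le C'$. The fitted DGP has $Q\le Q_0+1$. With $g=\beta-\tilde\beta$, the triangle inequality gives
\[
\|E\|\le r_T(2Q_0+1),\qquad|\hat\pi|\,\|P_Jg\|\le T^{-1/2}(2Q_0+1).
\]
Since $\|P_Jg\|\le C$ on $\cM_q(B)$,
\[
\lambda\tau\|P_Jg\|\le T^{-1/2}(2Q_0+1)+C|\hat\pi-\lambda\tau|.
\]
Hence $\E\|P_Jg\|^2\le C'/F$. Stable identification gives $\|G\|\le(1+C_{\cU})\|E\|$, so $\E\|G\|^2\le C'r_T^2$.

Apply Lemma~\ref{lem:common} with $u=e_1/\tau$ and $\tilde u=e_1/\tilde\tau$. Its first inequality gives $\E\|g\|^2\le C'(r_T^2+1/F)$, which proves the first two claims. For the norm $\|\cdot\|_{[h]}$ we have $r_T^2=1/T\le1/F$, and the second inequality of the lemma proves the third claim. \qed

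\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Anderson, B. D. O. and M. Deistler (1984). Identifiability in dynamic errors-in-variables models. \emph{Journal of Time Series Analysis} 5.
\item Anderson, T. W. and H. Rubin (1956). Statistical inference in factor analysis. \emph{Proceedings of the Third Berkeley Symposium} 5.
\item Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\item Birg\'e, L. and P. Massart (2001). Gaussian model selection. \emph{Journal of the European Mathematical Society} 3.
\item Douglas, R. G., H. S. Shapiro and A. L. Shields (1970). Cyclic vectors and invariant subspaces for the backward shift operator. \emph{Annales de l'Institut Fourier} 20.
\item Forni, M., L. Gambetti and G. Ricco (2023). External instrument SVAR analysis for noninvertible shocks. CEPR Discussion Paper 17886.
\item Forni, M., D. Giannone, M. Lippi and L. Reichlin (2009). Opening the black box: Structural factor models with large cross sections. \emph{Econometric Theory} 25.
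\item Gohberg, I. C. and M. G. Krein (1960). Systems of integral equations on a half line with kernels depending on the difference of arguments. \emph{AMS Translations, Series 2}, 14.
\item Gonz\'alez-Casas\'us, O. and F. Schorfheide (2026). Misspecification-robust shrinkage and selection for VAR forecasts and IRFs. arXiv:2502.03693.
\item Green, M. and B. D. O. Anderson (1986). Identification of multivariable errors in variable models with dynamics. \emph{IEEE Transactions on Automatic Control} 31.
\item Heaton, C. and V. Solo (2004). Identification of causal factor models of stationary time series. \emph{Econometrics Journal} 7.
\item Ledermann, W. (1937). On the rank of the reduced correlational matrix in multiple-factor analysis. \emph{Psychometrika} 2.
\item Li, D., M. Plagborg-M{\o}ller and C. K. Wolf (2024). Local projections vs.\ VARs: Lessons from thousands of DGPs. \emph{Journal of Econometrics} 244. arXiv:2104.00655.
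\item Lippi, M., M. Deistler and B. D. O. Anderson (2022). High-dimensional dynamic factor models: A selective survey and lines of future research. arXiv:2202.07745.
\item Lippi, M. and L. Reichlin (1994). VAR analysis, nonfundamental representations, Blaschke matrices. \emph{Journal of Econometrics} 63.
\item Mertens, K. and M. O. Ravn (2013). The dynamic effects of personal and corporate income tax changes in the United States. \emph{American Economic Review} 103.
\item Miranda-Agrippino, S. and G. Ricco (2023). Identification with external instruments in structural VARs. \emph{Journal of Monetary Economics} 135.
\item Montiel Olea, J. L., M. Plagborg-M{\o}ller, E. Qian and C. K. Wolf (2025). Local projections or VARs? A primer for macroeconomists. arXiv:2503.17144.
\item Nemtyrev, A. and O. Boldea (2026). Targeted local projections. arXiv:2603.00248.
\item Plagborg-M{\o}ller, M. and C. K. Wolf (2021). Local projections and VARs estimate the same impulse responses. \emph{Econometrica} 89.
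\item Plagborg-M{\o}ller, M. and C. K. Wolf (2022). Instrumental variable identification of dynamic variance decompositions. \emph{Journal of Political Economy} 130.
\item Rozanov, Y. A. (1967). \emph{Stationary Random Processes}. Holden-Day.
\item Scherrer, W. and M. Deistler (1998). A structure theory for linear dynamic errors-in-variables models. \emph{SIAM Journal on Control and Optimization} 36.
\item Stock, J. H. (2008). What's new in econometrics: Time series, Lecture 7. NBER Summer Institute.
\item Stock, J. H. and M. W. Watson (2018). Identification and estimation of dynamic causal effects in macroeconomics using external instruments. \emph{Economic Journal} 128.
\item Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
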